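# The Limits of Market Share Constraints on Several Product Attributes: One, Two and Three Partitions under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

Zhu, Rusmevichientong and Topaloglu study assortments in which every product class that is offered must reach a market share threshold. When the classes form one partition of the products, they obtain nearly optimal revenue while nearly meeting every threshold. We show how much of this guarantee survives when thresholds apply to several partitions at once, such as sellers, origin countries and shipment modes. Fix a lower bound $p_0$ on the no-purchase probability when all products are offered, and allow arbitrary revenues and thresholds. With three or more partitions, a pruning rule meets a fraction $p_0$ of each threshold. It is NP-hard to meet any larger fraction while retaining a constant fraction of the optimal revenue, even with randomized assortments. With two partitions, the limit is still exactly $p_0$ for deterministic assortments, but it is $\Theta(\sqrt{p_0})$ for randomized assortments, unless NP is contained in BPP. This order is attained, with nearly optimal revenue, by a randomized algorithm that runs in polynomial time for each fixed $p_0$ and accuracy.

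## 1. Introduction

Working with a seller, importing from a country or supporting a shipment mode is worthwhile only if it generates enough demand. Zhu et al. (2026) model this requirement with conditional market share constraints, under which a product class is either absent from the assortment or attains its threshold. Under the multinomial logit model, they give a fully polynomial-time approximation scheme for randomized assortments. They give a similar scheme, with arbitrarily small violations of the thresholds, for deterministic assortments. Their model has one partition of the products, so it covers any one of these three attributes. A retailer who cares about two or three of them faces overlapping classes.

We ask how far their guarantees extend to this setting. An *$(\alpha,\theta)$-solution* earns at least a fraction $\alpha$ of the optimal revenue and gives each offered class at least a fraction $\theta$ of its threshold. The answer depends on the no-purchase probability $p_0$ under the full assortment, a parameter that Zhu et al. (2026) vary in their experiments. Table 1 gives the best $\theta$ attainable with a constant $\alpha>0$.

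| | One partition (Zhu et al. 2026) | Two partitions | Three or more partitions |
|---|---|---|---|
| Deterministic assortments | $1-\epsilon$ or better | $p_0$ | $p_0$ |
| Randomized assortments | $1$ | $\Theta(\sqrt{p_0})$ | $p_0$ |

**Table 1** Fraction of the thresholds attainable in randomized polynomial time for fixed $p_0$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Main Contributions:** We prove the lower bounds and give the algorithms behind the last two columns.

*Lower Bounds.* With three or more partitions, we determine all attainable pairs. For deterministic assortments, they are the pairs with $\alpha\le p_0$ and $\theta\le p_0$. For randomized assortments, they are the pairs with $\theta\le p_0$ and $\alpha\le 1-\theta(1-p_0)/p_0$. With two partitions, deterministic assortments still cannot guarantee more than $\theta=p_0$. Thus, for $p_0=0.1$, a second attribute lowers the deterministic guarantee from almost the whole threshold to one tenth of it.

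*Square-Root Guarantee for Two Partitions.* For randomized assortments with two partitions, our lower bound has order $\sqrt{p_0}$, and we show that this order is attainable. The difficulty is that classes support one another through arbitrarily long chains, so sampling a few classes can cause a cascade of failures. We show that whenever sampling is unlikely to retain a class, one can find a violated linear inequality that explains the failure.

*Scope.* These are worst-case results. The hard instances use class-specific thresholds and widely varying revenues. The square-root algorithm has large constants and serves to establish the right order.

**Related Literature:** Zhu et al. (2026) is the closest work. El Housni et al. (2024) impose covering constraints on product categories, and Tang and Yuan (2023) impose group market share constraints on randomized assortments. In both papers, a constraint cannot be avoided by dropping its group. El Housni et al. (2025) balance the market shares of the offered products, and Deng et al. (2026) add a cardinality constraint to that model. We know of no earlier bounds for conditional thresholds on more than one partition.

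Related problems include finding a small subgraph of given minimum degree (Amini et al. 2012) and finding a small satisfying assignment of a monotone circuit (Alekhnovich et al. 2001, Chlamtáč et al. 2023). In those problems the local requirements hold exactly, whereas here they are all relaxed.

We borrow several ideas. Our set system follows the partition systems of Feige (1998), and our coloring lemma uses a switching argument in the style of Lovász (1966). Our cut procedure is inspired by the bounds on multiply intersecting families used by Dinur et al. (2005), and by the computational concentration of measure of Etesami et al. (2020). Alternating between rounding and cutting, and strengthening a cut by removing its saturated variables, go back to Carr et al. (2000).

**Organization:** Section 2 states the problem and the results. Section 3 proves the lower bounds. Sections 4 to 6 develop the algorithm for two partitions. Section 7 concludes.

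## 2. Problem Formulation and Complexity

There is a set $\mathcal N$ of $n$ products. Product $i$ has revenue $r_i>0$ and preference weight $v_i>0$, and we write $v(S)=\sum_{i\in S}v_i$. Under assortment $S$, a customer buys $i\in S$ with probability $v_i/(1+v(S))$. We denote the expected revenue by $R(S)$. All data are rational.

We fix $p_0\in(0,1)$ and consider instances with $1/(1+v(\mathcal N))\ge p_0$, that is,
$$v(\mathcal N)\le V:=\frac{1-p_0}{p_0}.$$

We are given $d$ partitions of $\mathcal N$. The set $\mathcal K$ indexes the classes of all partitions. Class $k$ has products $\mathcal N^k$ and threshold $\beta_k>0$.

A solution is a distribution over assortments in the *randomized variant* and a single assortment in the *deterministic variant*. Its purchase probabilities $x_i$ and no-purchase probability $x_0$ satisfy
$$x_0+\sum_{i\in\mathcal N}x_i=1,\qquad 0\le x_i\le v_ix_0\quad\forall\, i\in\mathcal N. \tag{1}$$
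Conversely, any vector satisfying (1) comes from an efficiently computable distribution over at most $n+1$ assortments; see Topaloglu (2013), Gallego et al. (2015) and Zhu et al. (2026).

A class is *active* if its market share $\sum_{i\in\mathcal N^k}x_i$ is positive. For each variant, $\mathsf{opt}$ is the largest revenue of a solution in which every active class $k$ has market share at least $\beta_k$. An $(\alpha,\theta)$-solution has revenue at least $\alpha\,\mathsf{opt}$ and gives every active class $k$ a market share of at least $\theta\beta_k$.

**Theorem 2.1 (Lower Bounds)** *Fix $p_0\in(0,1)$ and $\alpha,\theta\in(0,1]$. Computing an $(\alpha,\theta)$-solution is NP-hard in each of the following cases.*

*(a) Deterministic variant with $d\ge3$: if $\theta>p_0$ or $\alpha>p_0$.*

*(b) Randomized variant with $d\ge3$, or deterministic variant with $d=2$: if $\theta>p_0$ or $\alpha>1-\theta V$.*

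*(c) Randomized variant with $d=2$: if $\theta>\frac12\sqrt{p_0/(1-p_0)}$, or if $\theta>p_0\ge\frac12$.*

We prove this theorem in Section 3. For $d\ge3$, a simple rule attains every pair that it does not exclude.

**Theorem 2.2 (Pruning)** *For any $d$, we can compute in polynomial time a $(p_0,p_0)$-solution to the deterministic variant. For any $\theta\in(0,p_0]$, we can compute in polynomial time a $(1-\theta V,\theta)$-solution to the randomized variant.*

*Proof:* Start with $P=\mathcal N$. While some class has $0<v(P\cap\mathcal N^k)<\beta_k$, remove its products from $P$. Since $x_i\le v_i$, induction shows that we never remove a product sold by a feasible solution.

Offering the final set $P$ gives each active class a market share of at least $p_0\beta_k$. Also, $R(P)\ge p_0\sum_{i\in P}r_iv_i\ge p_0\,\mathsf{opt}$.

For the randomized variant, let $S^*$ maximize $R(S)$ over $S\subseteq P$, so that $R(S^*)\ge\mathsf{opt}$. It can be found among the revenue-ordered subsets (Talluri and van Ryzin 2004). Offer $P$ with probability $\theta/p_0$ and $S^*$ otherwise. Active classes get market shares of at least $\theta\beta_k$, and the revenue is at least $(\theta+1-\theta/p_0)\,\mathsf{opt}=(1-\theta V)\,\mathsf{opt}$. ■

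The next theorem shows that part (c) of Theorem 2.1 has the right order.

**Theorem 2.3 (Two Partitions)** *There is an absolute constant $c>0$ with the following property. For each fixed $p_0\in(0,1)$ and $\epsilon\in(0,\frac12]$, a randomized polynomial-time algorithm for the randomized variant with $d=2$ returns, with probability at least $\frac23$, a*
$$\Big(1-\epsilon,\ \frac{c\,\epsilon}{\ln(1/\epsilon)}\sqrt{p_0}\Big)\text{-solution.}$$

## 3. Lower Bounds

We reduce from a covering problem with a ground set $\Omega$ and a collection $\mathcal G$ of *groups*. Each group has its own nonempty list of *options*, and each option is a probability distribution $\mu$ on $\Omega$. The *density* of $Y\subseteq\Omega$ is $|Y|/|\Omega|$. We prove the next lemma in Appendix A.

**Lemma 3.1 (Hidden Cover)** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish the following cases.*

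*Yes: There is a set $Y$ of density at most $\epsilon$ such that every group has an option with $\mu(Y)=1$.*

*No: For every set $Y$, of density $\varphi$ say, at most an $\epsilon$ fraction of the groups have an option with $\mu(Y)>\varphi+\epsilon$.*

To prove Theorem 2.1, take a small rational $\epsilon$. With $n$ denoting the number of products constructed below, set
$$\psi=\frac1{1+2\epsilon V},\qquad a_j=\frac{(1-\epsilon)V}{|\Omega|}\Big(\frac\epsilon n\Big)^j.$$

**Instance with Two Partitions:**

The first partition has a class for each element $\omega$ and each group $G$. The second has a class for each option $\mu$, together with a dummy class. Every product other than a prize has an *owner* among its classes.

| Product | Classes | Owner | Weight |
|---|---|---|---|
| Filler, for each $\omega$ | $\omega$, dummy | $\omega$ | $a_0$ |
| Link, for each $\mu$ and $\omega$ with $\mu(\omega)>0$ | $\omega$, $\mu$ | $\mu$ | $a_1\mu(\omega)$ |
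| Selector, for each option $\mu$ of $G$ | $G$, $\mu$ | $G$ | $a_2$ |
| Prize, for each $G$ | $G$, dummy | none | $a_3$ |

The thresholds of the element, option, group and dummy classes are $\psi a_0$, $\psi a_1$, $\psi a_2$ and $\psi a_3$, respectively.

**Instance with Three or More Partitions:**

We keep the first partition and the fillers. For an option $\mu$ with support $\omega_1,\dots,\omega_s$, we create classes $\mu_1,\dots,\mu_s$, placed alternately in the second and third partitions.

Link $j$ of this option belongs to $\omega_j$, to its owner $\mu_j$, and, if $j<s$, to $\mu_{j+1}$. Its weight is $a_{|\Omega|+1-j}$. The selector of the option belongs to its owner $G$ and to $\mu_1$, and has weight $a_{|\Omega|+1}$. Prizes have weight $a_{|\Omega|+2}$.

Each partition other than the first has a dummy class holding the products not yet placed in that partition. A dummy class has threshold $\psi$ times the weight of a prize. Every other class has threshold $\psi$ times the weight of a product that it owns.

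In both instances, a prize of weight $a$ has revenue $1/(a|\mathcal G|)$, and all other products have revenue $\epsilon$. The products other than fillers weigh at most $na_1\le\epsilon V$ in total. Hence $v(\mathcal N)\le V$.

**Proof of Theorem 2.1:**

In the Yes case, offer all prizes and the fillers of $Y$. For each group, also offer the selector and links of one option with $\mu(Y)=1$. The total weight is at most $2\epsilon V$, so $x_0\ge\psi$. All active classes meet their thresholds, and $\mathsf{opt}\ge\psi$ in both variants.

Consider the No case. Suppose that a solution has revenue at least $\alpha\psi$ and meets a fraction $\theta$ of the thresholds. Put $\alpha'=\alpha\psi-\epsilon$ and $\theta'=\theta\psi-\epsilon$. We take $\epsilon$ small enough that $\alpha'>\epsilon$ and $\theta'>0$. Let $Y$ be the set of active element classes and $\varphi$ its density.

By (1), the revenue is at most $\epsilon$ plus $x_0$ times the fraction of active groups. Thus $x_0\ge\alpha'$, and more than an $\epsilon$ fraction of the groups are active. In particular, some active group $G$ has $\mu(Y)\le\varphi+\epsilon$ for all of its options.

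In a non-dummy class with threshold $\psi a_j$, the products that the class does not own weigh at most $na_{j+1}=\epsilon a_j$. If the class is active, the products that it owns therefore have total purchase probability at least $\theta'a_j$.

We apply this observation first to $G$. It sells a selector, say for option $\mu$.

- If $d=2$, the links of $\mu$ have total purchase probability at least $\theta'a_1$ and at most $x_0a_1\mu(Y)$. Hence $x_0(\varphi+\epsilon)\ge\theta'$.
- If $d\ge3$, each link of $\mu$ forces the next one to be sold. Hence $\mu(Y)=1$ and $\varphi\ge1-\epsilon$. Any one of these links gives $x_0\ge\theta'$, so again $x_0(\varphi+\epsilon)\ge\theta'$.

Next, each filler of $Y$ has purchase probability at least $\theta'a_0$, which gives $x_0+(1-\epsilon)\varphi\theta'V\le1$. In the deterministic variant, this probability equals $a_0x_0$, which gives $x_0(1+(1-\epsilon)\varphi V)\le1$.

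As $\epsilon\to0$, these inequalities become
$$x_0\ge\alpha,\qquad x_0\varphi\ge\theta,\qquad x_0+\varphi\theta V\le1. \tag{2}$$
In addition, $x_0(1+\varphi V)\le1$ in the deterministic variant, and $\varphi=1$ if $d\ge3$.

Suppose that this limiting system has no solution $(x_0,\varphi)\in[0,1]^2$. By compactness, the original inequalities have none for a sufficiently small constant $\epsilon$. The revenue of an $(\alpha,\theta)$-solution then distinguishes the two cases of Lemma 3.1. It remains to see what the limiting system implies.

- In the deterministic variant, $\theta\le\varphi/(1+\varphi V)\le p_0$ and $\alpha\le x_0\le1-\theta V$. If $d\ge3$, then also $\alpha\le x_0\le p_0$.
- In the randomized variant with $d\ge3$, we have $\max\{\alpha,\theta\}\le x_0\le1-\theta V$, and so $\theta\le p_0$.
- In the randomized variant with $d=2$, (2) gives $\theta^2V\le x_0(1-x_0)\le\frac14$. If $\theta\ge\frac12$, then $x_0\ge\theta$ gives $\theta^2V\le\theta(1-\theta)$, and so $\theta\le p_0$.

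Each case of the theorem contradicts the corresponding conclusion. ■

## 4. Supported Sets of Classes

From now on, $d=2$. We view the classes as vertices and the products as edges. Let $v_{kl}$ be the total weight of the products joining classes $k$ and $l$. For $X\subseteq\mathcal K$, write $v(k,X)=\sum_{l\in X}v_{kl}$ and $\beta(X)=\sum_{k\in X}\beta_k$. A product is *inside* $X$ if both of its classes lie in $X$.

A set $X$ is *$\tau$-supported* if $v(k,X)\ge\tau\beta_k$ for all $k\in X$. Unions of $\tau$-supported sets are $\tau$-supported. Thus every set $X$ has a largest $\tau$-supported subset, denoted $\mathrm{core}_\tau(X)$, which we find by repeatedly deleting a violating class. We set
$$t=\lceil288/\sqrt{p_0}\,\rceil,\qquad\tau=1/t,\qquad U=2/p_0,$$
so that $\tau U\le t$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Every 1-supported set $X$ has $\beta(X)\le2V\le U$. Let $Y$ now denote the set of active classes of an optimal solution. By (1), $Y$ is 1-supported and $\beta(Y)\le2$.

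For a revenue target $z>0$, define $m_i=\max\{r_i-z,0\}\,v_i$, and let $m(X)$ be the sum of $m_i$ over the products inside $X$. The inequality $R(S)\ge z$ is equivalent to $\sum_{i\in S}(r_i-z)v_i\ge z$. Hence $m(Y)\ge z$ whenever $z\le\mathsf{opt}$.

The next lemma reduces our task to finding a supported set with small $\beta(X)$ and large $m(X)$.

**Lemma 4.1 (Supported Sets to Assortments)** *Let $0<\epsilon<\frac15$. Suppose that $X$ is $\tau$-supported, $\beta(X)\le\Lambda$ and $m(X)\ge(1-4\epsilon)z$. Put $s=\min\{\frac\tau4,\frac1{2\Lambda}\}$. We can compute a randomized assortment with revenue at least $(1-5\epsilon)z$ in which each active class $k$ has market share at least $\epsilon s\beta_k$.*

*Proof:* For a product $i$ inside $X$ with classes $k$ and $l$, set
$$x_i=s\,v_i\Big(\frac{\beta_k}{v(k,X)}+\frac{\beta_l}{v(l,X)}\Big),$$
and set $x_i=0$ for the other products. Then $x_i\le v_i/2$ and $\sum_ix_i=s\beta(X)\le\frac12$. Thus (1) holds with $x_0=1-\sum_ix_i$. Each class $k\in X$ has market share at least $s\beta_k$.

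Use this solution with probability $\epsilon$. Otherwise, offer the set $S$ of products inside $X$ with $r_i>z$. This set has $R(S)=(m(X)+z\,v(S))/(1+v(S))\ge(1-4\epsilon)z$. ■

The following lemma is where two partitions differ from three.

**Lemma 4.2 (Coloring)** *Let $X$ be 1-supported, let $D_1,\dots,D_t$ be $\tau$-supported, and suppose that $X\subseteq F\cup D_1\cup\dots\cup D_t$. Then $X\subseteq\bigcup_j\mathrm{core}_\tau(D_j\cup F)$.*

*Proof:* Give each class of $X$ that lies in some $D_j$ one such color $j$. Color the remaining classes of $X$ so as to maximize the weight of the products whose two classes have the same color.

Each remaining class $k$ has weight at least $v(k,X)/t\ge\tau\beta_k$ to its own color, since otherwise recoloring it would increase the total. Thus $D_j$, together with the remaining classes of color $j$, is a $\tau$-supported subset of $D_j\cup F$. ■

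To use this lemma, we need a small exceptional set $F$ outside which support is easy to arrange. We prove the next lemma in Appendix B.

**Lemma 4.3 (Decomposition)** *Given a 1-supported set $H$, we can find in expected polynomial time a $\tau$-supported set $B\subseteq H$ and a partition $H=W\cup L\cup F$ with the following properties.*

*(i) $\beta(B)+\beta(F)=O(\tau U)$.*

*(ii) Each $w\in W$ comes with a set $K_w\subseteq H$ containing $w$ such that $\beta(K_w)\le3\beta_w$ and $B\cup K_w$ is $\tau$-supported.*

*(iii) Each $\ell\in L$ has $v(\ell,H\setminus W)<\beta_\ell/2$.*

We call the classes in $W$ *anchors* and those in $L$ *dependents*. Put $q_{\ell w}=\min\{1,2v_{\ell w}/\beta_\ell\}$. By (iii), every 1-supported set $X\subseteq H$ satisfies
$$\sum_{w\in X\cap W}q_{\ell w}\ge1\qquad\forall\,\ell\in X\cap L. \tag{3}$$

## 5. Sampling and Cuts

Fix $H$ and its decomposition. Consider numbers $y_k\in[0,1]$ for $k\in H$, and $u_{\ell w}\in[0,y_w]$ for $\ell\in L$ and $w\in W$. Define
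$$f=\frac{64}t,\qquad\pi_k=\min\{1,f+ty_k\},\qquad\pi_{\ell w}=\min\{1,f+tu_{\ell w}\},\qquad\kappa_{\ell w}=\frac{q_{\ell w}\pi_{\ell w}}{\pi_w}\le q_{\ell w}.$$

**Generating a Sample:**

Switch each anchor $w$ on independently with probability $\pi_w$, and let $A$ be the resulting set. Given $A$, switch each dependent $\ell$ on independently with probability $1-e^{-\rho_\ell(A)}$, where $\rho_\ell(A)=\sum_{w\in A}\kappa_{\ell w}$.

Let $D$ be the union of $B$, the sets $K_w$ for $w\in A$, and the dependents that are on. The *sample* is $\mathbf X=\mathrm{core}_\tau(D\cup F)$.

**Finding a Cut:**

The next lemma is the main step. It turns a class that is rarely sampled into a cut of small value.

**Lemma 5.1 (Cuts)** *Fix $p_0$. Suppose that $k\in H$ satisfies $\mathbb P(k\in\mathbf X)\le\pi_k/1024$. In polynomial time, and with exponentially small error probability, we can find $W^\circ\subseteq W$ and $L^\circ\subseteq L$ with two properties. First, every 1-supported subset of $H$ containing $k$ meets $W^\circ\cup L^\circ$. Second, with $\sigma_\ell=\sum_{w\in W\setminus W^\circ}q_{\ell w}\pi_{\ell w}$,*
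$$f\ \le\ \mathsf{val}:=\sum_{w\in W^\circ}\pi_w+\sum_{\ell\in L^\circ}\sigma_\ell\ <\ \frac{\pi_k}4. \tag{4}$$

*Proof:* We maintain $t$ copies of the sampling process. We fix their switches one class at a time, with all anchors before all dependents. Let $G_j$ be the probability that $k\notin\mathbf X$ when the unfixed switches of copy $j$ are sampled. Our potential is
$$\Psi=-\sum_{j=1}^t\ln G_j\ge0.$$
Initially $\Psi\le t\pi_k/512$, since $-\ln(1-x)\le2x$ for $x\in[0,\frac12]$.

Consider the next class. Let $p_j$ be its probability of being on in copy $j$, and let $G_j^{\rm on}$ and $G_j^{\rm off}$ be the values of $G_j$ after forcing it on or off. The sampling process is monotone, so $s_j=\ln(G_j^{\rm off}/G_j^{\rm on})\in[0,\infty]$. Put
$$g_j=-\ln\big(1-p_j(1-e^{-s_j})\big)\ge0.$$
Switching the class on in a set $I$ of copies, and off in the others, changes $\Psi$ by
$$\sum_{j\in I}s_j-\sum_{j=1}^tg_j. \tag{5}$$

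We specify admissible sets $I$ below. If some admissible set makes (5) nonpositive, we use it. Otherwise, we switch the class off in all copies and place it in the cut, which lowers $\Psi$ by $\sum_jg_j$. We first assume that the probabilities are known exactly.

*Anchors.* For an anchor $w$, the admissible sets are those of size $n_w=\lfloor t\pi_w/4\rfloor$. Note that $n_w\ge t\pi_w/8\ge8$.

Let $s$ be the $n_w$-th smallest of the numbers $s_j$. At least $t/2$ copies have $s_j\ge s$, and $g_j\ge\frac12\pi_w\min\{s_j,1\}$. Hence
$$\sum_jg_j\ge\frac{t\pi_w}4\min\{s,1\}.$$
If $s\le1$, the $n_w$ copies with the smallest $s_j$ make (5) nonpositive. So if $w$ enters the cut, then $s>1$ and $\Psi$ falls by at least $t\pi_w/4$.

*Dependents.* The set $W^\circ$ and the anchor sets $A_1,\dots,A_t$ are now fixed. If $\sum_{w\in W\setminus W^\circ}q_{\ell w}<1$, we *skip* $\ell$: we switch it off everywhere without placing it in the cut. This does not increase $\Psi$.

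Otherwise $\sigma_\ell\ge f$. Writing $\rho_j=\rho_\ell(A_j)$, we have
$$\sum_j\rho_j=\sum_{w\in W\setminus W^\circ}n_w\kappa_{\ell w}\ge\frac{t\sigma_\ell}8\ge8.$$
Call copy $j$ *good* if $v(\ell,A_j)\ge\tau\beta_\ell$. Every other copy has $\rho_j\le2\tau$, so those copies contribute at most 2 to the sum. In particular, a good copy exists. The admissible sets consist of one good copy.

We claim that, for every $b\ge1$,
$$\sum_{j\text{ good}}\min\{\rho_j,b\}\ \ge\ \min\Big\{\frac{t\sigma_\ell}8,\,8b\Big\}-2\ \ge\ \min\Big\{\frac{t\sigma_\ell}{16},\,4b\Big\}. \tag{6}$$
Let $\kappa=\sum_{w\in W\setminus W^\circ}\kappa_{\ell w}$, so that $\rho_j\le\kappa$ and $\sum_j\rho_j\ge8\kappa$. If $\kappa\le b$, no term is truncated. If $\kappa>b$, then $\min\{\rho_j,b\}\ge b\rho_j/\kappa$, and the sum over all copies is at least $8b$. Removing the copies that are not good proves (6).

Let $s$ be the smallest $s_j$ among the good copies. If $s=\infty$, then $g_j=\rho_j$ for the good copies, and $\sum_jg_j\ge t\sigma_\ell/16$.

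If $s$ is finite, each good copy has $g_j\ge h(\rho_j)$, where
$$h(\rho)=-\ln\big(e^{-s}+(1-e^{-s})e^{-\rho}\big).$$
The function $h$ is concave and nondecreasing, with $h(0)=0$. For $b=\max\{s,1\}$, we have $h(b)\ge s/4$. Indeed, $h(1)\ge(1-e^{-1})^2s$ when $s\le1$, and $h(s)\ge s-\ln2$ when $s\ge1$. By concavity and (6),
$$\sum_jg_j\ge\frac s{4b}\min\Big\{\frac{t\sigma_\ell}{16},\,4b\Big\}.$$
If $t\sigma_\ell/16\ge4b$, this is at least $s$, so an admissible set makes (5) nonpositive. Since $t\sigma_\ell/16\ge4$, this includes all cases with $s\le1$. In the remaining case $b=s$, and the bound equals $t\sigma_\ell/64$. So if $\ell$ enters the cut, $\Psi$ falls by at least $t\sigma_\ell/64$.

*Estimation.* Each step has at most $2^t$ admissible sets, which is a constant. By simulation, we estimate $e^{-\Psi}$ for the current state and for each admissible choice, to additive error $\xi=e^{-t}/(200|H|)$. By Hoeffding's inequality, polynomially many samples make the error probability exponentially small.

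We accept a choice if its estimate is at least the current estimate minus $2\xi$. If no choice is accepted, then every admissible choice increases $\Psi$, so the bounds above apply. While $\Psi\le t$, an accepted choice lowers $e^{-\Psi}$ by at most $4\xi$, and so raises $\Psi$ by at most $1/(16|H|)$. By induction, $\Psi\le t$ throughout, and the total increase is at most $\frac1{16}$.

*Properties of the cut.* Since $\Psi$ stays nonnegative, $t\,\mathsf{val}/64\le t\pi_k/512+\frac1{16}$. Hence $\mathsf{val}\le\pi_k/8+f/16<\pi_k/4$.

At the end, every switch is fixed and $\Psi$ is finite. Thus $k\notin\mathrm{core}_\tau(D_j\cup F)$ for the set $D_j$ of each copy. Each $D_j$ is $\tau$-supported, because dependents were switched on only in good copies.

Suppose that a 1-supported set $X\subseteq H$ contains $k$ and avoids the cut. By (3), none of its dependents was skipped. Therefore each of its anchors and dependents lies in some $D_j$, which contradicts Lemma 4.2.

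Taking $X=H$ shows that the cut is nonempty. Each member contributes at least $f$, so $\mathsf{val}\ge f$. ■

Suppose now that $Y\subseteq H$. We represent $Y$ by a point $(y^*,u^*)$, where $y^*$ is the indicator vector of $Y$. For each $\ell\in Y\cap L$, use (3) to choose anchors in $Y$ whose values $q_{\ell w}$ sum to a number in $[1,2]$. Set $u^*_{\ell w}=1$ for the chosen pairs and $u^*_{\ell w}=0$ for all others.

**Lemma 5.2 (Separation)** *Given the output of Lemma 5.1, let $E^\circ$ be the set of pairs $(\ell,w)\in L^\circ\times(W\setminus W^\circ)$ with $\pi_{\ell w}<1$. The inequality*
$$\sum_{w\in W^\circ}y_w+2\sum_{(\ell,w)\in E^\circ}q_{\ell w}u_{\ell w}\ge y_k \tag{7}$$
*holds at $(y^*,u^*)$ and fails at the current point $(y,u)$.*

*Proof:* If $y_k^*=0$, or if $Y$ meets $W^\circ$, then (7) holds at $(y^*,u^*)$. Otherwise $Y$ contains some $\ell\in L^\circ$, and its chosen anchors lie outside $W^\circ$. The chosen pairs with $\pi_{\ell w}=1$ have total $q$-value at most $\sigma_\ell<\frac14$. The other chosen pairs lie in $E^\circ$ and have total $q$-value above $\frac12$. Thus (7) holds.

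At the current point, (4) gives $4f\le4\,\mathsf{val}<f+ty_k$. Hence $f<ty_k/3$ and $\mathsf{val}<ty_k/3$. Every $w\in W^\circ$ has $\pi_w<1$, so $ty_w\le\pi_w$. Likewise, $tu_{\ell w}\le\pi_{\ell w}$ on $E^\circ$. The left side of (7) is therefore at most $2\,\mathsf{val}/t<y_k$. ■

## 6. Square-Root Guarantee for Two Partitions

We now prove Theorem 2.3. We may assume that $\mathsf{opt}>0$. By rescaling $\epsilon$, it suffices to obtain revenue $(1-6\epsilon)\,\mathsf{opt}$ for $\epsilon\le\frac1{12}$. Set
$$J=\lceil2048\ln(1/\epsilon)\rceil,\qquad\delta=\frac{\epsilon f^2}{52JU}.$$
Call class $k$ *large* if $v(\mathcal N^k)>\delta$. There are at most $U/\delta$ large classes, which is a constant.

**Approximation Algorithm:**

**Step 1. (Guess)** Guess a target $z\in[(1-\epsilon)\,\mathsf{opt},\mathsf{opt}]$ and guess which large classes lie in $Y$. Delete the other large classes, and let $H$ be the largest 1-supported set of the remaining classes.

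**Step 2. (Decompose)** Apply Lemma 4.3 to $H$, and move the large dependents to $F$.

**Step 3. (Find Probabilities)** Find a point $(y,u)$, with $y_k=1$ for all large $k\in H$, that satisfies
$$\sum_{k\in H}\beta_ky_k\le2,\qquad\sum_{\ell\in L}\sum_{w\in W}\beta_\ell q_{\ell w}u_{\ell w}\le4,\qquad\sum_{i\text{ inside }H}m_i\min\{y_{k(i)},y_{l(i)}\}\ge z, \tag{8}$$
$$\mathbb P(k\in\mathbf X)\ge\pi_k/2048\qquad\forall\,k\in H. \tag{9}$$
Here $k(i)$ and $l(i)$ are the two classes of product $i$.

**Step 4. (Build Solution)** Let $\widehat X$ be the union of $2J$ independent samples. Repeat until $\widehat X$ satisfies the assumptions of Lemma 4.1, for the bound $\Lambda=O(Jt)$ derived below, and apply that lemma.

**Proof of Theorem 2.3:**

*Steps 1 and 2.* Since $(\min_ir_i)(\min_k\beta_k)\le\mathsf{opt}\le\max_ir_i$, a geometric grid gives polynomially many guesses for $z$. Consider the correct guesses. Then $Y\subseteq H$. All large classes of $H$ lie in $Y$, so moving the large dependents adds at most 2 to $\beta(F)$.

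*Step 3.* The point $(y^*,u^*)$ satisfies (8), whose last constraint becomes linear with one extra variable per product. Consider the polytope defined by the variable bounds, the equations for the large classes, (8), and all inequalities of the form (7) that hold at $(y^*,u^*)$. It is nonempty, and its inequalities have polynomial encoding length. We run the ellipsoid method on it (Grötschel et al. 1988).

At a query point that satisfies the explicit constraints, we estimate each $\mathbb P(k\in\mathbf X)$ to within $f/4096$. If every estimate is at least $3\pi_k/4096$, then (9) holds and we stop. Otherwise, some class satisfies the assumption of Lemma 5.1, and Lemma 5.2 supplies a separating inequality. Since the polytope is nonempty, we stop after polynomially many queries, except with exponentially small probability.

*Total threshold of the samples.* For one sample, let $\Gamma$ be $3\beta(A)$ plus the total threshold of the dependents that are on. Then $\beta(\mathbf X\setminus(B\cup F))\le\Gamma$. By (8) and $\beta_\ell q_{\ell w}\le2v_{\ell w}$,
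$$\mathbb E\,\Gamma\le3\sum_w\beta_w\pi_w+\sum_{\ell,w}\beta_\ell q_{\ell w}\pi_{\ell w}\le4fU+10t=O(t).$$

No dependent is large, so $\mathrm{Var}(\Gamma\mid A)\le\sum_\ell\beta_\ell^2\le\delta U$. Large anchors are always on. Changing the switch of any other anchor $w$ changes $\mathbb E[\Gamma\mid A]$ by at most
$$3\beta_w+\sum_\ell\beta_\ell q_{\ell w}\le5\,v(\mathcal N^w).$$
The Efron–Stein inequality gives $\mathrm{Var}(\mathbb E[\Gamma\mid A])\le25\delta U$, so $\mathrm{Var}(\Gamma)\le26\delta U$.

By Chebyshev's inequality, the sum of $\Gamma$ over the $2J$ samples exceeds its mean by more than one with probability at most $52J\delta U=\epsilon f^2$. Together with Lemma 4.3, this gives a bound $\Lambda=O(Jt)$ such that
$$\mathbb P\big(\beta(\widehat X)>\Lambda\big)\le\epsilon f^2. \tag{10}$$

*Revenue of the samples.* By (9) and concavity in $\pi_k$, a union of $J$ samples contains class $k$ with probability at least
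$$1-(1-\pi_k/2048)^J\ge(1-\epsilon)\pi_k.$$
Using $J$ samples for each of its classes, a product joining $k,l\in H$ is inside $\widehat X$ with probability at least $(1-\epsilon)^2\pi_k\pi_l$. Since $ft\ge1$, we have
$$\pi_k\pi_l\ge\max\big\{f^2,\ \min\{y_k,y_l\}\big\}.$$

Let $Q=\sum_{i\text{ inside }H}m_i\pi_{k(i)}\pi_{l(i)}$. By the last inequality and (8), $Q\ge z$ and $Q\ge f^2m(H)$. Subtracting (10) from the probability for each product gives
$$\mathbb E\big[m(\widehat X)\,\mathbf 1(\beta(\widehat X)\le\Lambda)\big]\ge(1-3\epsilon)Q.$$
The random variable on the left is at most $m(H)\le Q/f^2$. It is therefore at least $(1-4\epsilon)Q$ with probability at least $\epsilon f^2$. The set $\widehat X$ is always $\tau$-supported, so Step 4 needs a constant expected number of repetitions.

Lemma 4.1 now gives revenue at least $(1-5\epsilon)z\ge(1-6\epsilon)\,\mathsf{opt}$. Each active class receives at least the fraction
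$$\epsilon\min\Big\{\frac\tau4,\frac1{2\Lambda}\Big\}=\Omega\Big(\frac{\epsilon\sqrt{p_0}}{\ln(1/\epsilon)}\Big)$$
of its threshold.

Finally, we run every guess under a polynomial time limit, chosen so that the correct guess succeeds with probability at least $\frac23$. Among the candidates that meet this fraction of the thresholds, we return the one with the largest revenue. ■

## 7. Conclusions

Unless P = NP, the approximation schemes of Zhu et al. (2026) do not extend to a second product attribute. With three attributes, pruning and mixing attain every pair of guarantees that is attainable in polynomial time. With two, randomized assortments raise the attainable fraction of the thresholds from $p_0$ to order $\sqrt{p_0}$.

For two partitions, we have not determined the leading constant or the full tradeoff between revenue and market share. It also remains open what can be achieved when all classes have the same threshold, or when the revenues lie within a constant factor of one another.

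## Appendix A: Proof of Lemma 3.1

A label cover instance consists of a biregular bipartite graph with sides $\mathcal A$ and $\mathcal B$, an alphabet $\Sigma$, and a map $\Pi_{ab}:\Sigma\to\Sigma$ for each edge. A labeling satisfies edge $ab$ if $\Pi_{ab}$ sends the label of $a$ to the label of $b$.

We use the following standard theorem. For every $s>0$, there is a constant-size alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges. See Arora et al. (1998) and Raz (1998), and Feige (1998) for regularity.

Set $q=\lceil1/\epsilon\rceil$, $\lambda=16q/\epsilon^2$, $s=\epsilon/(4\lambda)$ and $T=\lceil\epsilon^{-3}\rceil$. The ground set is $\Omega=\mathcal B\times\{1,\dots,q\}^\Sigma$.

For $a\in\mathcal A$ and $\sigma\in\Sigma$, define a distribution $\mu_{a,\sigma}$ on pairs $(b,\omega)$ as follows. Choose a uniform neighbor $b$ of $a$, and then a uniform vector $\omega$ subject to $\omega(\Pi_{ab}(\sigma))=1$.

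The groups are the tuples $(a_1,\dots,a_T)\in\mathcal A^T$. The options of such a group are the averages $\frac1T\sum_j\mu_{a_j,\sigma_j}$ over all choices of labels $\sigma_1,\dots,\sigma_T$. The construction has polynomial size.

If a labeling satisfies all edges, let $Y$ contain the pairs $(b,\omega)$ for which $\omega$ equals 1 at the label of $b$. This set has density $1/q\le\epsilon$, and every group has an option with $\mu(Y)=1$.

Now suppose that no labeling satisfies more than an $s$ fraction of the edges. Fix $Y$ of density $\varphi$, and let $Y_b=\{\omega:(b,\omega)\in Y\}$ have density $\varphi_b$. Call a label $\sigma$ *popular* at $b$ if
$$\mathbb P\big(\omega\in Y_b\mid\omega(\sigma)=1\big)>\varphi_b+\epsilon/4.$$
The functions $(q\,\mathbf 1(\omega(\sigma)=1)-1)/\sqrt{q-1}$, for $\sigma\in\Sigma$, are orthonormal. For a popular label, the inner product with the indicator of $Y_b$ exceeds $\epsilon/(4\sqrt q)$. By Bessel's inequality, each $b$ has at most $\lambda$ popular labels.

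Let $g(a)=\max_\sigma\mu_{a,\sigma}(Y)$, and label $a$ by a maximizer. At most a fraction $\lambda s=\epsilon/4$ of the edges send this label to a popular one. Otherwise, giving each $b$ a random popular label would satisfy more than an $s$ fraction of the edges in expectation. By biregularity, the average of $g(a)$ is at most $\varphi+\epsilon/2$.

The best option of a group has $\mu(Y)=\frac1T\sum_jg(a_j)$. For a uniform group, Chebyshev's inequality shows that this exceeds $\varphi+\epsilon$ with probability at most $1/(T\epsilon^2)\le\epsilon$. ■

## Appendix B: Proof of Lemma 4.3

All classes in this appendix lie in $H$. Call a pair $k,l$ *thick* if $v_{kl}\ge\tau\min\{\beta_k,\beta_l\}$, and *thin* otherwise. Charge each thick pair to an endpoint with the larger threshold.

**Anchors from Thick Pairs:**

Suppose that the pairs charged to $w$ have total weight at least $\tau\beta_w$. Choose them one at a time until this weight is reached, and let $K_w$ consist of $w$ and their other endpoints. This set is $\tau$-supported.

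The endpoints chosen before the last one have total threshold below $\beta_w$, and the last has threshold at most $\beta_w$. Hence $\beta(K_w)\le3\beta_w$. We declare $w$ an anchor.

**Growing the Base Set:**

Starting from $B=\varnothing$, we enlarge a $\tau$-supported set $B$ in rounds. Any further class $w$ with $v(w,B)\ge\tau\beta_w$ becomes an anchor, with $K_w=\{w\}$. In particular, every member of $B$ is an anchor.

Let $N$ be the current set of non-anchors. Let $Z\subseteq N$ consist of the classes $k$ whose thin pairs within $N$ weigh at least $\beta_k/4$. With $C=288$, we stop when $\beta(Z)\le8C\tau U$.

At that time, let $F$ consist of $Z$ and the classes $k\in N$ whose thick pairs within $N$ weigh at least $\beta_k/4$. Put $L=N\setminus F$. The thick pairs within $N$ weigh at most $\tau\beta(N)$ in total, so $\beta(F)\le8(C+1)\tau U$. Properties (ii) and (iii) hold by construction. It remains to describe a round and bound $\beta(B)$.

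**One Round:**

For $k\in Z$ and $l\in N$, choose $c_{kl}\in[0,v_{kl}]$, zero on thick pairs, with $\sum_lc_{kl}=\beta_k/4$. Thus $c_{kl}\le\tau\min\{\beta_k,\beta_l\}$. We regard $Z$ as a set of *senders* and a separate copy of $N$ as a set of *receivers*.

While senders remain, delete a receiver $l$ that minimizes $\sum_{k\text{ remaining}}c_{kl}/\beta_l$. Then delete each sender $k$ whose weight to deleted receivers has reached $\beta_k/8$.

Let $\eta$ be the largest of these minimum ratios, and let $Z^*$ and $N^*$ be the remaining senders and receivers just before it occurs. Set $c^\circ_{kl}=c_{kl}$ if receiver $l$ is deleted before sender $k$, and $c^\circ_{kl}=0$ otherwise. The construction gives
$$\sum_lc^\circ_{kl}\ge\frac{\beta_k}8\quad(k\in Z),\qquad\sum_kc^\circ_{kl}\le\eta\beta_l\quad(l\in N), \tag{11}$$
$$\sum_{l\in N^*}c_{kl}\ge\frac{\beta_k}8\quad(k\in Z^*),\qquad\eta\,\beta(N^*)\le\frac{\beta(Z^*)}4. \tag{12}$$
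By (11), $\eta\ge\beta(Z)/(8U)>C\tau$. Put $\gamma=C\tau/\eta<1$ and $M=\gamma\beta(Z^*)$.

Independently, keep each sender of $Z^*$ with probability $\gamma$ and each receiver of $N^*$ with probability $C\tau\le1$. Call the resulting sets $Z'$ and $N'$. We add $\mathrm{core}_\tau(Z'\cup N')$ to $B$. By (12),
$$\mathbb E\,\beta(Z'\cup N')\le\tfrac54M. \tag{13}$$

**Most Sampled Senders Survive:**

Let $Z''=Z'\cap\mathrm{core}_\tau(Z'\cup N')$. Call a sender $k\in Z^*$ *poor* if $\sum_{l\in N'}c_{kl}<C\tau\beta_k/16$. By (12), this sum has mean at least $C\tau\beta_k/8$. Its variance is at most $\tau\beta_k$ times its mean. Hence $k$ is poor with probability at most $32/C$, independently of $Z'$.

Computing the core deletes pairs of total weight at most $\tau\beta(Z'\cup N')$. Each pair carries at most two values $c_{kl}$, one in each direction. Therefore
$$\sum_{k\in Z'\setminus Z''}\ \sum_{l\in N'}c_{kl}\le2\tau\beta(Z'\cup N').$$
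Counting the poor senders and the others separately, and using (13), we obtain
$$\mathbb E\,\beta(Z'\setminus Z'')\le\frac{32}CM+\frac{16}{C\tau}\cdot2\tau\cdot\frac54M=\frac M4. \tag{14}$$

**Progress in a Round:**

For $l\in N$, let $\Delta'_l=\sum_{k\in Z'}c^\circ_{kl}$ and $\Delta''_l=\sum_{k\in Z''}c^\circ_{kl}$. By (11), $\sum_l\mathbb E\Delta'_l\ge M/8$ and $\mathbb E\Delta'_l\le C\tau\beta_l$.

Put $b_l=(C+1)\tau\beta_l$. Since $c^\circ_{kl}\le\tau\beta_l$, we have $\mathbb E[(\Delta'_l)^2]\le b_l\,\mathbb E\Delta'_l$. The inequality $\min\{x,b\}\ge x-x^2/(4b)$ then gives
$$\mathbb E\sum_l\min\{\Delta'_l,b_l\}\ge\frac{3M}{32}.$$
By (14), replacing $\Delta'_l$ with $\Delta''_l$ loses at most $M/16$ in expectation. Hence
$$\mathbb E\sum_{l\in N}\min\{\Delta''_l,\tau\beta_l\}\ge\frac M{32(C+1)}. \tag{15}$$

The set $Z''$ is disjoint from the previous $B$, so the round increases $v(l,B)$ by at least $\Delta''_l$. Class $l$ leaves $N$ once $v(l,B)\ge\tau\beta_l$. Over all rounds, it therefore contributes at most $2\tau\beta_l$ to the sums in (15). Summing (13) and (15) over the rounds yields $\mathbb E\,\beta(B)=O(\tau U)$.

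Finally, $\eta\le|H|\tau$, so $\gamma\ge C/|H|$. By (14), the set $Z''$ is nonempty with probability at least $3\gamma/4$, and in that case $B$ grows. The expected number of rounds is thus $O(|H|^2)$. We restart if the final $\beta(B)$ exceeds twice the bound on its expectation. By Markov's inequality, at most two runs are needed on average, and property (i) follows. ■
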